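# Free and consistent depth functions for non-standard data on finite and infinite formal contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A depth function on a formal context is free if it can reproduce every quasiconcave center-outward order when the probability measure is varied. Blocher and Schollmeyer proved that the generalised Tukey depth is weakly free for finitely many objects, and that it need not be strongly free. We characterise the contexts, finite or infinite, that carry an invariant, consistent and weakly free depth function. The criterion is a density property of the lattice of extents, and whenever it holds, a strongly free depth function exists as well. For all contexts of finite height we give such a function explicitly, with a distribution-free root-$n$ error bound. We also show that the generalised Tukey depth is weakly free whenever there is no infinite chain of extents, and we determine the contexts of finite height on which it is strongly free.

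## 1. Introduction

*Data depth functions* order the points of a space from central to outlying. The first example in $\mathbb R^d$ is due to Tukey [10], and Zuo and Serfling [11] formulated widely used axioms. Blocher and Schollmeyer [1] carried these ideas over to *non-standard data*, which they represent by a formal context. They list structural properties (P1)–(P13), among them invariance, quasiconcavity and consistency. The last two properties, *weak* and *strong freeness*, exclude depth functions that achieve quasiconcavity by producing needless ties.

The central universality result of [1] is that the generalised Tukey depth is weakly free on every finite object set (Theorem 9). It is not strongly free on a hierarchical nominal context with four objects, where another depth function is (Theorems 10 and 5). The closest later work is [2], which introduces the union-free generic depth. Its quasiconcave version is studied there for an approximate form of weak freeness, and for strong freeness on hierarchical nominal data. To our knowledge, no strongly free depth function was available for general finite contexts, and no existence criterion was known.

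This article removes the finiteness assumption and passes from weak to strong freeness. Under a mild measurability assumption, our main result (Theorem 2) shows that the following statements about a context are equivalent:

- it carries an invariant, consistent and weakly free depth function;
- it carries an invariant, consistent and strongly free depth function;
- it has a dense family of extents, each of which is specified by finitely many objects.

The criterion holds for all finite contexts and for $\mathbb R^d$ with halfspaces. It fails for $\mathbb Z^2$ with halfspaces.

Section 2 gives two motivating examples, and Section 3 fixes the terminology. Section 4 introduces an explicit strongly free depth function for contexts of finite height. The characterisation is proved in Section 5. Section 6 returns to the generalised Tukey depth, and Section 7 concludes.

## 2. Motivation

**Example 1.** Suppose occupations are classified into categories and subcategories. A quasiconcave order may single out any subcategory as the center, followed by the rest of its category. Strong freeness asks that all such orders arise from nearly identical distributions. Even for two categories with two subcategories each, the generalised Tukey depth cannot do this [1, Theorem 10]. We will see that the obstacle is the addition of probabilities, and that it disappears when sums are replaced by maxima.

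**Example 2.** Consider integer data with the attributes "$\le a$" and "$\ge a$" (interordinal scaling). A strictly increasing function on $\mathbb Z$ is quasiconcave. The Tukey depth cannot reproduce its order, since the depth of $k$ is at most $P([k,\infty))$, which tends to zero. So the theorem of [1] does not extend to countable contexts. On $\mathbb Z$ another depth function repairs this. On $\mathbb Q$, with the same scaling, no consistent depth function is weakly free (Example 4).

## 3. Formal concept analysis and depth functions

We refer to [7] for background. A formal context $(G,M,I)$ consists of a non-empty set of objects, a set of attributes and an incidence relation. An *extent* is the set of all objects that have every attribute from some subset of $M$. The family $\mathcal E$ of extents contains $G$ and is closed under intersections. We write $\gamma(A)$ for the smallest extent containing $A$. The *height* of the context is the supremum of the number of non-empty extents in a chain. Objects with identical attributes are identified.

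Throughout, $\Sigma$ is a $\sigma$-field on $G$ that contains $\mathcal E$ and contains countably many sets separating the points. This covers countable sets and separable metric spaces with Borel attributes. There is then a measurable injection $G\to[0,1]$, so singletons and the diagonal of $G\times G$ are measurable.

For a probability measure $P$ on $\Sigma$, let $p(g)=P(\{g\})$. Let $p_{(1)}\ge p_{(2)}\ge\dots$ be the masses of the atoms, padded with zeros. The empirical measure of an i.i.d. sample of size $n$ is $P_n$, and $\|\cdot\|$ is the supremum norm on $G$. An *automorphism* is a bimeasurable bijection $\sigma$ of $G$ with $\sigma\mathcal E=\mathcal E$. We fix a group $\Gamma$ of automorphisms, which may be the full group or the trivial one.

**Definition 1.** A function $u:G\to\mathbb R$ is *quasiconcave* if each contour $\{u\ge t\}$ is empty or an extent. Equivalently, $u\ge\inf_Au$ on $\gamma(A)$ for all non-empty $A$. We say that $u$ *refines* a function $E$ if $E(g)<E(h)$ implies $u(g)<u(h)$.

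**Definition 2.** A depth function $D(g,P)\ge0$, defined for all objects and all probability measures, is

- *invariant* if $D(\sigma g,\sigma P)=D(g,P)$ for all $\sigma\in\Gamma$;
- *consistent* if $\|D(\cdot,P_n)-D(\cdot,P)\|\to0$ almost surely, for every $P$;
- *weakly free* if every $D(\cdot,P)$ is quasiconcave and every bounded quasiconcave $E\ge0$ is refined by $D(\cdot,P)$ for some $P$;
- *strongly free* if, in addition, for each $\varepsilon>0$ these measures $P$ can be taken from one set of total variation diameter at most $\varepsilon$.

**Remark 1.** The function $u$ refines $E$ exactly when $E=f\circ u$ for an isotone $f$: take $f(t)=\sup(\{0\}\cup\{E(g):u(g)\le t\})$. Hence the last three notions are (P11)–(P13) of [1], with respect to quasiconcavity and all probability measures. Boundedness is harmless, because $E/(1+E)$ induces the same order as $E$.

The formula in (P12) also permits a relabelling of the objects. We do not permit one, in agreement with the proof of [1, Theorem 9], and our negative results refer to this reading. Invariance under the full group is the form of (P1) in which depth values and the measure on all of $\Sigma$ are preserved.

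We need two tools. The first is the *quasiconcave hull* of a bounded function $u$, which is also used in [2]:
$$
\hat u(g)=\inf_{F\in\mathcal E,\ g\notin F}\ \sup_{x\notin F}u(x).
\tag{1}
$$
If no extent omits $g$, we put $\hat u(g)=\sup u$. For $t\le\sup u$, the contour $\{\hat u\ge t\}$ is the intersection of the proper extents $F$ with $\sup_{G\setminus F}u<t$. So $\hat u$ is quasiconcave. Directly from (1), we have $u\le\hat u\le\sup u$ and $\|\hat u-\hat v\|\le\|u-v\|$. The hull is monotone in $u$ and commutes with automorphisms.

The second tool adapts the geometric weights in the proof of [1, Theorem 9]. We place them on generators of the contours rather than on all objects.

**Lemma 1.** *Suppose there is no infinite chain of extents, and let $E$ be quasiconcave. Then there are a finitely supported probability measure $Q$ and an integer $m$, at most the height, with the following property. Each non-empty contour $F$ of $E$ equals $\gamma(Y_F)$ for a finite non-empty set $Y_F$, and*
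$$
Q(\{y\})\ge Q(G\setminus F)+2^{-m}\qquad\text{for all }y\in Y_F.
\tag{2}
$$

*Proof.* The non-empty contours form a finite chain $F_1\subsetneq\dots\subsetneq F_k=G$. Choose $y_1\in F_1$. Given $y_1,\dots,y_i$, choose $y_{i+1}$ outside their closure, from the smallest contour not contained in that closure. The closures increase strictly, so the process stops at some $m$ bounded by the height. Each $F_j$ is then the closure of an initial segment $y_1,\dots,y_{m_j}$.

Put $Q(\{y_i\})=2^{m-i}/(2^m-1)$. Then $Q(G\setminus F_j)\le(2^{m-m_j}-1)/(2^m-1)$, which gives (2). ∎

## 4. The modal depth and its structural properties

The generalised Tukey depth of $g$ is the infimum of the masses left outside an extent omitting $g$. We use the largest atom left outside instead. The result is a shifted quasiconcave hull of the likelihood depth [6].

**Definition 3.** The *modal depth* is $D^{\rm mod}(g,P)=1-p_{(1)}+\hat p(g)\in[0,1]$.

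**Theorem 1.** *On every context, the modal depth is quasiconcave and invariant under all automorphisms. Moreover:*

1. *It is consistent. For all $P$, $n$ and $t>0$, the event $\|D^{\rm mod}(\cdot,P_n)-D^{\rm mod}(\cdot,P)\|>t$ has outer probability at most $2e^{-nt^2/8}$.*
2. *If the height is finite, it is strongly free. This includes all contexts with finitely many objects or finitely many attributes.*
3. *Deleting an observation that occurs only once does not change the order of the other observed objects.*
4. *Adding a further copy of an observed object strictly increases its depth, unless that depth is already $1$.*

*Proof.* Quasiconcavity and invariance follow from the properties of (1).

*Part 1.* Transport $P$ and $P_n$ to $[0,1]$ by a measurable injection, and let $\Delta_n$ be the supremum distance between their distribution functions. The mass functions differ by at most $2\Delta_n$, so the depths differ by at most $4\Delta_n$. By [9], $\Delta_n>s$ has probability at most $2e^{-2ns^2}$. This gives the bound, and the Borel–Cantelli lemma gives consistency.

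*Part 2.* Let $L$ be the height and $0<\varepsilon<1$. If $G$ is finite, let $P_0$ be uniform on $G$ and put $\eta=0$. Otherwise let $P_0$ be uniform on $N$ objects, where $\eta=1/N<\varepsilon2^{-L}$. The measures $(1-\varepsilon)P_0+\varepsilon Q$, with $Q$ arbitrary, form a set of diameter at most $\varepsilon$.

Given $E$, take $Q$ from Lemma 1 and put $P=(1-\varepsilon)P_0+\varepsilon Q$. Let $E(g)<E(h)$ and $F=\{E\ge E(h)\}$. By (2), $p(y)-p(x)\ge\varepsilon2^{-L}-\eta>0$ for $y\in Y_F$ and $x\notin F$. Since $h\in\gamma(Y_F)$ and $g\notin F$,
$$
\hat p(h)\ge\min_{y\in Y_F}p(y)>\sup_{x\notin F}p(x)\ge\hat p(g).
$$

*Part 3.* The order is that of $\hat c$, where $c$ is the function of sample counts. Let $g$ be another observed object. Every set containing $g$ has maximal count at least $1$. Changing a different count from $1$ to $0$ therefore leaves $\hat c(g)$ unchanged.

*Part 4.* For a sample of size $n$ we have $1-D^{\rm mod}(g,P_n)=(\max c-\hat c(g))/n$. Add a copy of $g$. If $\max c$ increases, then $g$ attains the maximum and the numerator is zero. Otherwise the numerator does not increase. The denominator increases in both cases. ∎

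Part 3 gives the stability property (P10) for outliers that are not themselves duplicated. The generalised Tukey depth violates this property [1, Section 6.3]. Part 4 is (P9) below the maximal value. Part 1 needs no Glivenko–Cantelli assumption, in contrast to [1, Theorem 8]. Since the modal depth sees only atoms, it is intended for categorical data.

## 5. Universality properties for arbitrary contexts

An empirical depth function is determined by finitely many objects. A consistent depth function must therefore approximate all its contours from a limited supply. The next two definitions make this precise.

**Definition 4.** A *description* is a map $\kappa:G^m\to\mathcal E$, for some finite $m\ge1$, such that $\kappa(\sigma x_1,\dots,\sigma x_m)=\sigma\kappa(x_1,\dots,x_m)$ for all $\sigma\in\Gamma$. A family of extents is *definable* if it is covered by the ranges of countably many descriptions.

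For trivial $\Gamma$, a family is definable exactly when its cardinality is at most $\max\{|G|,\aleph_0\}$.

**Definition 5.** A *triple* consists of sets $A\subsetneq F\subsetneq B$, where $F$ and $B$ are extents and $A$ is empty or the union of an increasing sequence of extents. A family $\mathcal D\subseteq\mathcal E$ is *dense* if for every triple there are $F_n\in\mathcal D$ with $A\subseteq F_n\subseteq B$ that either increase with union $F$ or decrease with intersection $F$.

Monotone sequences may be constant. Density is analogous to order separability in utility theory [4], except that one family must serve all chains of extents at once.

**Theorem 2.** *For every context and every group $\Gamma$ as in Section 3, the following are equivalent.*

- *(a) There is an invariant, consistent and weakly free depth function.*
- *(b) There is an invariant, consistent and strongly free depth function.*
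- *(c) There is a definable dense family of extents.*

*Proof.* Clearly (b) implies (a). Theorem 3 below shows that (a) implies (c). For finite $G$, statement (b) holds by Theorem 1. For infinite $G$, it follows from (c) by Theorem 5 below. ∎

### 5.1. Necessity of the criterion

**Theorem 3.** *Let $D$ be invariant, consistent and weakly free. For $x\in G^m$, let $P_x$ be the empirical measure of $x$. Then the extents $\gamma(\{g:D(g,P_x)\ge q\})$, with $m\ge1$, $x\in G^m$ and $q\in\mathbb Q$, form a definable dense family $\mathcal D$.*

*Proof.* By invariance, each pair $(m,q)$ gives a description, so $\mathcal D$ is definable.

Let $u=D(\cdot,P)$ for some $P$, and let $s<t$ with $\{u\ge t\}\neq\emptyset$. By consistency, some $x$ satisfies $\|D(\cdot,P_x)-u\|<(t-s)/3$. Take a rational $q$ in the middle third of $[s,t]$. The contour $C=\{D(\cdot,P_x)\ge q\}$ is non-empty, hence an extent. Thus
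$$
\{u\ge t\}\subseteq C\subseteq\{u\ge s\}\quad\text{for some }C\in\mathcal D.
\tag{3}
$$

Now take a triple and write $A=\bigcup_{n\ge1}A_n$, where the $A_n$ are increasing extents or all empty. The function
$$
E=1_B+1_F+\sum_{n\ge1}2^{-n}1_{A_n}
$$
is quasiconcave, since its contours are among $G,B,F,A_n,\emptyset$. Choose $P$ such that $u=D(\cdot,P)$ refines $E$, and put $c=\inf_Fu$.

Suppose first that the infimum is attained. Then $F=\{u\ge c\}$. Fix $g\in B\setminus F$ and numbers $u(g)<t_1<t_2<\dots$ tending to $c$. By (3), there are $F_n\in\mathcal D$ with $\{u\ge t_{n+1}\}\subseteq F_n\subseteq\{u\ge t_n\}$. They decrease to $F$. They lie in $B$, because $u<u(g)$ outside $B$.

If the infimum is not attained, then $F=\{u>c\}$. Fix $h\in F\setminus A$ and numbers $u(h)>t_1>t_2>\dots$ tending to $c$. Choose $F_n\in\mathcal D$ with $\{u\ge t_n\}\subseteq F_n\subseteq\{u\ge t_{n+1}\}$. They increase to $F$. They contain $A$, because $u>u(h)$ on $A$. ∎

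### 5.2. Approximation of center-outward orders

The contours of a given function need not belong to a dense family. Nevertheless, its order can be recovered from that family by uniform approximation.

**Theorem 4.** *Let $\mathcal D$ be dense, and let $V$ be the rational linear span of the indicators of its members. For every bounded quasiconcave $E$ there is a function $u:G\to[0,1]$ in the uniform closure of $V$ such that $\hat u$ refines $E$.*

*Proof.* Put $R=E(G)$ and $C_t=\{E\ge t\}$. For $s<t$ in $R$, the sets $\{E>t\}\subsetneq C_t\subsetneq C_s$ form a triple.

Call $v:G\to[0,1]$ *admissible* if it lies in the uniform closure of $V$ and $E(x)<E(y)$ implies $v(x)\le v(y)$. Say that $v$ *separates* $(g,h)$ if there is an extent $C$ with
$$
C\supseteq C_{E(h)},\qquad g\notin C,\qquad\sup_{x\notin C}v(x)<v(h).
\tag{4}
$$
We construct countably many admissible functions that together separate all pairs with $E(g)<E(h)$.

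*Jumps.* A jump is a pair $s<t$ in $R$ with $R\cap(s,t)=\emptyset$. There are countably many jumps. For each, take the sequence $F_n$ that density provides for the triple above. Let $E(g)\le s$ and $E(h)\ge t$.

If the sequence increases to $C_t$, then $\{E>t\}\subseteq F_n\subseteq C_t$, so $1_{F_n}$ is admissible. Once $h\in F_n$, it separates $(g,h)$ with $C=C_t$.

If the sequence decreases to $C_t$, then $\{E>s\}=C_t\subseteq F_n\subseteq C_s$, so again $1_{F_n}$ is admissible. Once $g\notin F_n$, it separates $(g,h)$ with $C=F_n$.

*Intervals without jumps.* Here we use Urysohn's dyadic construction. Fix a countable, topologically dense subset $R_0$ of $R$. Let $s<t$ in $R_0$ be such that $[s,t]$ contains no jump. By repeated subdivision, choose $r_q\in R$, strictly increasing in the dyadic number $q\in[0,1]$, with $r_0=s$ and $r_1=t$. Put
$$
v(x)=\sup\bigl(\{0\}\cup\{q:r_q\le E(x)\}\bigr).
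$$
Let $N$ be a power of two and $1\le i\le N$. Density, applied to the triple for the levels $r_{(i-1)/N}<r_{(i-1/2)/N}$, gives $H_i\in\mathcal D$ with
$$
C_{r_{i/N}}\subseteq H_i\subseteq C_{r_{(i-1)/N}}.
$$
Hence $\|v-N^{-1}\sum_i1_{H_i}\|\le1/N$, and $v$ is admissible. With $C=C_{r_{1/2}}$, it separates every pair with $E(g)\le s$ and $E(h)\ge t$.

These two cases cover all pairs. Indeed, if $E(g)<E(h)$ and $[E(g),E(h)]$ contains no jump, then this interval contains infinitely many points of $R$, and so it contains two points of $R_0$.

List the chosen functions as $v_1,v_2,\dots$ and put $u=\sum_j2^{-j}v_j$, an empty sum being zero. Let $E(g)<E(h)$, and take $v_j$ and $C$ as in (4). Every $x\notin C$ has $E(x)<E(h)$, so $v_i(x)\le v_i(h)$ for all $i$. The $j$-th function contributes a gap that is uniform in $x$. Therefore
$$
\hat u(g)\le\sup_{x\notin C}u(x)<u(h)\le\hat u(h).\qquad∎
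$$

### 5.3. Construction of a strongly free depth function

We now store the approximations of Theorem 4 in atoms of small total mass. They must be read off in a way that is invariant and survives sampling.

**Theorem 5.** *If $G$ is infinite and has a definable dense family of extents, then there is an invariant, consistent and strongly free depth function with values in $[0,1]$.*

*Proof.* *Step 1: codes.* Fix countably many descriptions whose ranges cover the dense family $\mathcal D$. Let $x=(x_0,x_1,\dots)$ range over injective sequences in $G$. A *term* is a finite rational linear combination of maps
$$
x\mapsto1_{\kappa(x_{i_1},\dots,x_{i_m})},
$$
where $\kappa$ is one of the fixed descriptions. Each term commutes with $\Gamma$ and depends on finitely many coordinates. List the terms as $v_1,v_2,\dots$, with each occurring infinitely often.

Let $\nu=(\nu_1<\nu_2<\dots)$ be a sequence of positive integers. Let $\tau_k$ denote pointwise truncation to $[-3\cdot2^{-k},3\cdot2^{-k}]$. Define $U_{x,\nu}$ by truncating the function $\sum_{k\ge1}\tau_k(v_{\nu_k}(x))$ to $[0,1]$.

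Next put
$$
a_{k,j}=\frac{2^{-k}}{\nu_k}\left(\frac43-\frac{2j}{3(\nu_k+1)}\right),\qquad k\ge1,\quad1\le j\le\nu_k.
$$
The $k$-th block sums to $2^{-k}$, and its entries lie strictly between $\frac23\,2^{-k}/\nu_k$ and $\frac43\,2^{-k}/\nu_k$. Listing the blocks in order therefore gives a strictly decreasing sequence $s_1>s_2>\dots$ with sum $1$. For $0\le\varepsilon\le1/4$, define the *code*
$$
Q_{\varepsilon,x,\nu}=(1-\varepsilon)\delta_{x_0}+\varepsilon\sum_{i\ge1}s_i\delta_{x_i},
\qquad
\varphi(Q_{\varepsilon,x,\nu})=\varepsilon\,\hat U_{x,\nu}.
$$
For $\varepsilon>0$, the measure determines $\varepsilon$ and $x$ through the order of its atoms. It also determines $\nu$, because $\nu_1+\dots+\nu_k$ is the index at which the partial sums of $(s_i)$ equal $1-2^{-k}$. For $\varepsilon=0$ the value of $\varphi$ is zero. So $\varphi$ is well defined on the set $Z$ of all codes. The set $Z$ is $\Gamma$-invariant, $\varphi$ commutes with $\Gamma$, and each $\varphi(Q)$ is quasiconcave with values in $[0,1/4]$.

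*Step 2: codes realise every order.* Fix $z\in G$ and $0<\varepsilon\le1/4$. The codes with this $\varepsilon$ and with $x_0=z$ form a set of diameter at most $\varepsilon$.

Given $E$, take $u$ from Theorem 4. Put $w_0=0$ and choose $w_k\in V$ with $\|u-w_k\|\le2^{-k}$. Then $\|w_k-w_{k-1}\|\le3\cdot2^{-k}$. Countably many objects suffice to describe all extents occurring in the $w_k$. Choose an injective sequence $x$ that starts with $z$ and contains these objects. Since each term is listed infinitely often, there is a $\nu$ with $v_{\nu_k}(x)=w_k-w_{k-1}$ for all $k$.

No truncation is active, so $U_{x,\nu}=u$. Hence $\varphi(Q_{\varepsilon,x,\nu})=\varepsilon\hat u$ refines $E$. It remains to extend $\varphi$ to a quasiconcave, invariant and consistent depth function.

*Step 3: a distance that is compatible with sampling.* For measures $P,P'$ with mass functions $p,p'$, put
$$
b_i(P)=\min\{p_{(i)},\ i^2(p_{(i)}-p_{(i+1)})\},\qquad
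\rho(P,P')=\|p-p'\|+\sum_{i\ge1}|b_i(P)-b_i(P')|.
$$
This is a $\Gamma$-invariant pseudometric bounded by $3$. Note that $|p_{(i)}-p'_{(i)}|\le\|p-p'\|$. We claim that $\rho(P_n,P)\to0$ almost surely for every $P$.

Let $S$ be the countable set of atoms of $P$. By the strong law of large numbers and Scheffé's lemma, the empirical masses on $S$ converge to $p$ in $\ell^1(S)$ almost surely. By Fubini's theorem, the observations outside $S$ are almost surely pairwise distinct. Thus the mass functions converge uniformly, and $b_i(P_n)\to b_i(P)$ for each $i$.

Let $S_J$ consist of $J$ largest atoms of $P$, or of all atoms if there are fewer. Every atom of $P_n$ with mass above $1/n$ lies in $S$. Among the atoms of mass exactly $1/n$, only the last in rank can have $b_i(P_n)\neq0$. Consequently,
$$
\sum_{i>J}b_i(P_n)\le P_n(S\setminus S_J)+\frac1n\longrightarrow P(S\setminus S_J).
$$
The limit tends to zero as $J\to\infty$, which proves the claim.

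*Step 4: $Z$ is closed and $\varphi$ is continuous.* Consider a code with $\varepsilon>0$. Its atom of mass $\varepsilon a_{k,j}$ has rank $i\ge j+1$. It exceeds the next atom by at least $2\varepsilon2^{-k}/(3\nu_k(\nu_k+1))$. For $j\ge\nu_k/2$ we have $i^2\ge\nu_k(\nu_k+1)/4$, and so $b_i\ge\varepsilon2^{-k}/(6\nu_k)$. There are at least $\nu_k/2$ such $j$. Hence
$$
\sum_{i\ge\nu_k/2}b_i(Q_{\varepsilon,x,\nu})\ge\frac{\varepsilon2^{-k}}{12}.
\tag{5}
$$

Suppose that codes $Q^\ell$ with parameters $(\varepsilon^\ell,x^\ell,\nu^\ell)$ satisfy $\rho(Q^\ell,P)\to0$. Then $\varepsilon^\ell\to\varepsilon:=1-p_{(1)}$. If $\varepsilon=0$, then $P$ is a point mass, so $P\in Z$ and $\|\varphi(Q^\ell)-\varphi(P)\|\le\varepsilon^\ell\to0$.

Let $\varepsilon>0$. The sequences $(b_i(Q^\ell))_i$ converge in $\ell^1$, so their tails are uniformly small. By (5), $\nu_k^\ell$ is bounded in $\ell$ for each $k$. Pass to a diagonal subsequence along which each $\nu_k^\ell$ is eventually equal to some $\nu_k$.

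For each $i$, the $Q^\ell$-mass of $x_i^\ell$ now converges to a positive number $m_i$, and $\sum_{i\ge0}m_i=1$. Thus $p(x_i^\ell)\to m_i$. Only finitely many objects have $P$-mass above $m_i/2$. Along a further diagonal subsequence, each $x_i^\ell$ is therefore eventually equal to some $x_i$. The sequence $x$ is injective and $p(x_i)=m_i$, so $P=Q_{\varepsilon,x,\nu}\in Z$.

Along this subsequence, each summand defining $U_{x^\ell,\nu^\ell}$ is eventually equal to the corresponding summand of $U_{x,\nu}$. The tails are uniformly small by truncation. Hence $\|\varphi(Q^\ell)-\varphi(P)\|\to0$ along the subsequence. The argument applies to every subsequence of $(Q^\ell)$, so the whole sequence converges.

*Step 5: extension.* We use Hausdorff's extension formula [8]. Put $D(\cdot,P)=\varphi(P)$ for $P\in Z$. For $P\notin Z$ we have $\rho(P,Z)>0$ by Step 4, and we put
$$
D(g,P)=\inf_{Q\in Z}\left\{\varphi(Q)(g)+\frac{\rho(P,Q)}{\rho(P,Z)}-1\right\}.
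\tag{6}
$$
Then $0\le D\le1/4$, and $D$ is invariant. It is quasiconcave, because adding constants and taking infima preserve quasiconcavity.

We check that $P\mapsto D(\cdot,P)$ is continuous from $\rho$ to $\|\cdot\|$. At a point outside $Z$, the quotients in (6) are equicontinuous in $P$, which suffices. Now let $P^*\in Z$ and $P\notin Z$. Only codes $Q$ with $\rho(P,Q)\le2\rho(P,Z)$ matter in (6), and these satisfy $\rho(Q,P^*)\le3\rho(P,P^*)$. The quotients have infimum $1$, so
$$
\|D(\cdot,P)-\varphi(P^*)\|\le\sup\{\|\varphi(Q)-\varphi(P^*)\|:Q\in Z,\ \rho(Q,P^*)\le3\rho(P,P^*)\}.
$$
The same bound is trivial for $P\in Z$. By Step 4, it tends to zero as $\rho(P,P^*)\to0$.

Continuity and Step 3 give consistency. Step 2 gives strong freeness. ∎

### 5.4. Consequences of the characterisation

**Example 3.** Condition (c) holds in each of the following cases.

1. *Every non-empty extent is the closure of a finite set.* The maps $x\mapsto\gamma(\{x_1,\dots,x_m\})$ are descriptions for any $\Gamma$, and constant sequences give density.
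2. *$G=\mathbb Z$ with interordinal scaling.* Automorphisms are monotone. A bounded interval is described by its endpoints, and a ray by its endpoint and one further point.
3. *$G$ is an uncountable Polish space, the attributes are topologically closed sets, and $\Gamma$ is trivial.* Here $|\mathcal E|\le|G|$, so we may take $\mathcal D=\mathcal E$. This includes functional data in separable Banach spaces.
4. *$G=\mathbb R^d$ with closed halfspaces and the affine group.* Choose a map $t\mapsto K_t$ from $\mathbb R$ onto the closed convex sets. For affinely independent $x_0,\dots,x_d$, let $\alpha$ be the affine map sending $0,e_1,\dots,e_d$ to these points. Put $\kappa(x_0,\dots,x_d,y)=\alpha(K_t)$, where $t$ is the first coordinate of $\alpha^{-1}(y)$. Put $\kappa=G$ for dependent points. This single description covers $\mathcal E$.

**Example 4.** For countable $G$, definable families are countable. The following contexts therefore have no consistent weakly free depth function, even if invariance is dropped.

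1. *$G=\mathbb Q$ with interordinal scaling.* For irrational $c<1$, consider the triple of rational intervals $(c,1]\subsetneq(c,2]\subsetneq(c,3]$. Every set between its ends has infimum $c$, so a dense family is uncountable.
2. *$G$ is countable and contains an infinite set $X$ with $x\notin\gamma(X\setminus\{x\})$ for all $x\in X$.* Fix distinct $g,h\in X$. Each $Y\subseteq X\setminus\{g,h\}$ gives a triple $\gamma(Y)\subsetneq\gamma(Y\cup\{h\})\subsetneq\gamma(Y\cup\{g,h\})$. Every set between its ends meets $X\setminus\{g,h\}$ exactly in $Y$. Again a dense family is uncountable. This applies to $\mathbb Z^2$ with halfspaces, taking $X=\{(k,k^2):k\ge1\}$.

**Remark 2.** Theorem 5 is an existence result, and its depth function $D$ is not proposed for data analysis. It can, however, be combined with any invariant, consistent and quasiconcave depth $D_0$ with values in $[0,1]$. Let $\lambda(P)$ be $4p_{(1)}-2$, truncated to $[0,1]$. Then $\min\{D_0+\lambda,\,D+1-\lambda\}$ is invariant, consistent and quasiconcave. It equals $D$ on codes, so it is strongly free. It equals $D_0$ whenever no atom exceeds $1/2$. On infinite contexts satisfying (c), strong freeness thus places no restriction on the depth at such distributions.

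## 6. Example: Generalised Tukey depth function

By [1, Section 6], the generalised Tukey depth can be written as
$$
T(g,P)=1-\sup\{P(F):F\in\mathcal E,\ g\notin F\},\qquad\sup\emptyset=0.
$$
It is quasiconcave, since for $t\le1$ the contour $\{T\ge t\}$ is the intersection of the extents of mass above $1-t$.

A proper extent is *irreducible* if it is not an intersection of strictly larger extents. Each irreducible extent is the extent of a single attribute. Define the *imbalance* of the context as
$$
\beta=\inf_P\ \sup\{|P(A)-P(B)|:A,B\text{ irreducible and incomparable under inclusion}\}.
$$

**Theorem 6.**

1. *If there is no infinite chain of extents, then $T$ is weakly free.*
2. *If the height is finite, then $T$ is strongly free if and only if $\beta=0$.*

*In particular, for finite $G$, the depth $T$ is strongly free exactly when some probability measure gives equal mass to any two incomparable irreducible extents.*

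*Proof.* *Part 1.* Given $E$, take $Q$ and $m$ from Lemma 1. Let $E(g)<E(h)$ and $F=\{E\ge E(h)\}$. An extent $B$ omitting $h$ also omits a point of $Y_F$. By (2),
$$
Q(B)\le Q(F)-2^{-m}.
\tag{7}
$$
Since $F$ omits $g$ and $Q(F)>0$, we obtain $T(h,Q)>1-Q(F)\ge T(g,Q)$.

*Part 2.* Let $L$ be the height, and suppose $\beta=0$. Given $0<\varepsilon<1$, choose $P_0$ for which the supremum in the definition of $\beta$ is some $\eta<\varepsilon2^{-L}$. With $E,Q,g,h,F$ as in Part 1, put $P=(1-\varepsilon)P_0+\varepsilon Q$. All these measures lie in one set of diameter at most $\varepsilon$.

Any extent omitting a given object lies in a maximal such extent, and the latter is irreducible. So there is an irreducible $A\supseteq F$ omitting $g$, and $T(h,P)$ can be computed from the irreducible extents $B$ omitting $h$. No such $B$ contains $A$. Hence $B\subseteq A$ or the two are incomparable, and in both cases $P_0(B)\le P_0(A)+\eta$. Together with (7), this gives
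$$
P(B)\le P(A)-(\varepsilon2^{-L}-\eta).
$$
As $P(A)>0$, it follows that $T(h,P)>1-P(A)\ge T(g,P)$. So $T$ is strongly free.

Conversely, suppose $T$ is strongly free. Let $\mathscr P^\varepsilon$ be a set of diameter at most $\varepsilon$ as in Definition 2, and fix $P_0\in\mathscr P^\varepsilon$. Let $A,B$ be incomparable irreducible extents. Choose $a\notin A$ that lies in every extent strictly containing $A$, and choose $P\in\mathscr P^\varepsilon$ such that $T(\cdot,P)$ refines $1_A$.

Since the height is finite, $T(\cdot,P)$ takes finitely many values. Thus $t=\min_{x\in A}T(x,P)>T(a,P)$, and some extent $C$ omitting $a$ has $1-P(C)<t$. Every object outside $C$ has depth below $t$, so $C\supseteq A$. The choice of $a$ forces $C=A$. For $x\in A\setminus B$ we now get
$$
1-P(A)<t\le T(x,P)\le1-P(B).
$$
Hence $P_0(B)\le P_0(A)+2\varepsilon$. Exchanging $A$ and $B$ yields $\beta\le2\varepsilon$, and $\varepsilon$ was arbitrary.

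For finite $G$, the infimum defining $\beta$ is attained by compactness. ∎

**Example 5.** Consider a finite hierarchical nominal context with at least two levels, in which every split has at least two parts. All categories are irreducible. Let $A$ and $B$ be distinct top-level categories. Both $A$ and its subcategories are incomparable with $B$, so $\beta=0$ would give them all the same mass. This forces $P(A)=0$ for every top-level category, which is impossible. Thus $T$ is not strongly free, which extends [1, Theorem 10]. The modal depth is strongly free on all these contexts.

For the context of partial orders from [3], the attributes state the presence or absence of each dominance between two items. Put mass $1/2$ on a total order and mass $1/2$ on its reverse. Every attribute then has probability $1/2$, so $T$ is strongly free.

Finally, we return to $\mathbb R^d$. Example 3 provides a strongly free depth function there. The next theorem shows that its empirical versions cannot all have a simple geometric form.

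**Theorem 7.** *Let $G=\mathbb R^d$, $d\ge2$, with closed halfspaces as attributes. If $D$ is consistent and $D(\cdot,P_x)$ is semialgebraic for every finite sample $x$, then $D$ is not weakly free. This holds even if only functions $E$ with compact contours at positive levels are to be refined.*

*Proof.* Put $y_k=(1/k,1/k^2,0,\dots,0)$ for $k\ge1$, and let $(q_k)$ enumerate $\mathbb Q\cap(0,1)$. Let $w(y_k)=q_k$ and $w=0$ elsewhere, and put $E=\hat w$. Its contours at positive levels are closed subsets of the closed convex hull of the $y_k$, so they are compact. For each $k$, some closed halfspace omits $y_k$ and contains all other $y_j$. Hence $E(y_k)=q_k$.

Suppose $u=D(\cdot,P)$ refines $E$. Take $a,b$ with $q_a=1/3$ and $q_b=2/3$. Infinitely many $q_k$ lie below $1/3$, and infinitely many lie above $2/3$. Therefore
$$
\liminf_ku(y_k)\le u(y_a)<u(y_b)\le\limsup_ku(y_k).
$$
A semialgebraic function of one variable has one-sided limits in the extended reals [5, Chapter 3]. So $D(y_k,P_x)$ converges in $[0,\infty]$ for every sample $x$. By consistency, $u$ is a uniform limit of such functions. Then $u(y_k)$ converges in $[0,\infty]$ as well, a contradiction. ∎

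The classical Tukey depth is consistent by [1, Theorem 8], since halfspaces have finite VC dimension. Its empirical versions take finitely many values and have polyhedral contours. By Theorem 7, it is not weakly free for $d\ge2$, even for orders with compact contours.

## 7. Conclusions

For invariant and consistent depth functions, weak and strong freeness are attainable on exactly the same contexts, namely those with a definable dense family of extents. On contexts of finite height, the modal depth provides an explicit solution. The generalised Tukey depth is strongly free on such a context precisely when its imbalance vanishes. Three questions remain open.

**Infinite chains:** Theorem 6 gives only a sufficient condition for weak freeness of the generalised Tukey depth. By Examples 2 and 3, an exact condition must be more restrictive than (c).

**Sample properties:** We have not shown that the depth function of Theorem 5 can be made to satisfy (P9) and (P10).

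**Restricted freeness:** In view of Remark 2 and Theorem 7, it would be useful to study freeness in $\mathbb R^d$ for non-atomic measures and regular families of contours.
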